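\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\gap}{gap}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\point}[1]{\begin{center}\smallskip\parbox{0.9\textwidth}{\bfseries #1}\smallskip\end{center}}

\begin{document}
\title{On Certifying Generalization from Gradient Coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Can the alignment of per-example gradients in one run of gradient descent certify that this run generalizes? Chatterjee and Zielinski bounded the expected generalization gap in terms of the coherence of the gradients over the unknown data distribution. They left open both a high-probability version and a version that uses only the training set.

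We prove a bound with both properties, for smooth non-convex losses and arbitrary step sizes and batch sizes. Its stability term is also of smaller order. The Lipschitz constant that converts a change in the weights into a change in the loss is replaced by the observed disagreement among the training examples. At zero training loss the stability term is thereby squared. In an over-parameterized regression problem with $m$ examples and coherence $\alpha$, it has the true order $(m\alpha)^{-2}$, where a Lipschitz analysis gives $(m\alpha)^{-1}$.

For full-batch descent we give lower bounds that match up to logarithmic factors, for every step-size schedule and every sequence of gradient variances. We also show how to replace the worst-case expansion factor by one measured near the observed trajectory.
\end{abstract}
\maketitle

\section{Introduction}

One network, trained in one way, can generalize on real data and memorize random data. A useful bound on the generalization gap must therefore depend on the data. Chatterjee and Zielinski \cite{CZ} proposed that it should do so through the \emph{coherence} of the per-example gradients,
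\[
\alpha(w)\equiv\frac{\|\E_{z\sim\cD}\,g(w,z)\|^2}{\E_{z\sim\cD}\|g(w,z)\|^2}.
\]
For $L$-Lipschitz, $\beta$-smooth losses, their Generalization Theorem bounds the expected gap after $T$ steps of (stochastic) gradient descent on $m$ examples:%
\footnote{The right side is random, and we read it with an expectation. The proof in \cite{CZ} treats $w_{t-1}$ as independent of the replaced example, which in general it is not. We do not use that proof. Proposition~\ref{prop:mean} recovers \eqref{eq:CZ} with slightly larger constants.}
\begin{equation}\label{eq:CZ}
|\gap(\cD,m)|\le\frac{L^2}{m}\sum_{t=1}^T P_t\,\eta_t\sqrt{2(1-\alpha(w_{t-1}))},
\qquad P_t\equiv\prod_{k=t+1}^T(1+\eta_k\beta).
\end{equation}
This describes an average over training sets, in terms of a quantity that cannot be computed from one. Its authors ask whether it has a concentration version, and whether a ``stability accountant'' could work from the training set alone. Our question is the following.

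\point{What does the coherence observed in a single run prove about the model that this run produces?}

It has two parts.
\begin{enumerate}
\item[\textbf{Q1.}] Training coherence is measured on the examples that were fitted. Can it be trusted without knowing how training would have gone on other samples?
\item[\textbf{Q2.}] Does \eqref{eq:CZ} have the right dependence on coherence and on the length of training?
\end{enumerate}
The sharpest high-probability stability bounds \cite{NN1,NN2} do not settle either part, since they require stability on every training set and at every test point. Our answers are as follows.
\begin{enumerate}
\item[\textbf{A1.}] \textbf{Training coherence can be trusted. The price is a logarithmic confidence factor and the usual sampling error.}
\item[\textbf{A2.}] \textbf{The right leading term is quadratic in the incoherence $\sqrt{1-\alpha}$, and it is attained, expansion factors included.}
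\end{enumerate}

\section{The Argument, Informally}

Suppose that the gradient of one training example is replaced, at every step, by the average gradient of the others. The disturbance at a step is the deviation of that example from the average, which is visible during training. Adding up the disturbances, with allowance for their later growth, gives each example a \emph{charge}.

Now take two training sets that overlap in most positions. Neutralize the examples on which they differ, in the way just described. Both runs then become the same run. So the distance between the two trained models is at most the sum of the charges of these examples, \emph{each computed in its own run}. Two samples with small charges are consistent with each other, even if training is unstable on every sample between them.

To turn this into a probability bound, we let each possible trained model draw a training set of its own, with a slight preference for examples on which it does well. All models share the same random numbers. If overfitting with small charges were likely, many such models would, on average, redraw exactly the set on which they were trained. Consistency prevents this.

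The drawing only ever compares the losses of two examples. Anything common to all examples cancels, and this is the source of the improved rate.

\point{Coherence helps twice. During training it limits how far one example moves the weights. At the end it limits how differently the examples respond to that movement.}

\section{An Illustrative Example}

The following problem scales up the ``real'' and ``random'' toy datasets of \cite{CZ} and interpolates between them.

\begin{example}[A common feature of variable strength]\label{ex:common}
Let $z$ be uniform on $[N]$ with $N\gg m^2$, so that the training examples are distinct with probability close to one. For $a\in[0,1]$ let
\[
\ell(w,z)=\tfrac12\bigl(1-w^{(z)}-a\,w^{(0)}\bigr)^2 .
\]
Run full-batch descent from $0$ with step size $\eta\le1/2$. All training examples have the same residual $\epsilon_t=(1-\eta(a^2+1/m))^t$ and the same private weight $u_t=\frac{\eta}{m}\sum_{k<t}\epsilon_k$. The training coherence $\alpha$ is constant, with $m\alpha=(1+ma^2)/(1+a^2)$. An unseen example has residual $\epsilon_T+u_T$, so
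\begin{equation}\label{eq:example}
\gap=\Bigl(1-\frac mN\Bigr)\Bigl(\epsilon_Tu_T+\frac12u_T^2\Bigr).
\end{equation}
Here $u_T$ is the influence of one example on the weights. Up to a factor $\sqrt{1-1/m}$, the number $\epsilon_T$ is the standard deviation of the final training gradients.

As $T\to\infty$ we have $\epsilon_T\to0$ and $u_T\to1/(1+ma^2)\asymp1/(m\alpha)$. Multiplying the influence by a Lipschitz constant of order one gives $1/(m\alpha)$. The true gap has order $1/(m\alpha)^2$. \qed
\end{example}

We will see that the form of \eqref{eq:example} persists for general smooth losses.

\section{Metrics Read Off the Training Run}\label{sec:metrics}

As in \cite{CZ}, the domain $Z$ is finite, $S=(z_1,\dots,z_m)\sim\cD^m$, and each loss $\ell(\cdot,z)$ is $L$-Lipschitz with $\beta$-Lipschitz gradient $g(\cdot,z)$. We take $m\ge2$ and allow $L=\infty$, in which case bounds containing $L$ are ignored. Training is
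\[
w_t=w_{t-1}-\frac{\eta_t}{b}\sum_{i\in B_t}g(w_{t-1},z_i),\qquad t\in[T],
\]
with fixed $\eta_t>0$. The initial point and the batches $B_t\subseteq[m]$, of size $b$, are arbitrary but independent of $S$. Write $R$ and $\hat R$ for the population and training risks, and put
\[
\gap(S)\equiv R(w_T)-\hat R(w_T),\qquad \gap(\cD,m)\equiv\E\,\gap(S).
\]

\head{Disagreement of the gradients.}
Let $\hat g_t$ be the average training gradient at $w_t$. Put $e_{t,i}\equiv\|g(w_t,z_i)-\hat g_t\|$, and let $\bar e_t$ and $\sigma_t$ be its mean and root mean square over $i$. Let $\alpha_t$ be the coherence of the training gradients and $\bar g_t\le L$ their root mean square norm. Then
\[
\bar e_t\le\sigma_t=\bar g_t\sqrt{1-\alpha_t}.
\]

\head{The accountant.}
Start from $d_i(0)=0$ and charge example $i$ according to
\begin{equation}\label{eq:accountant}
\boxed{\ d_i(t)=\kappa_t\,d_i(t-1)+\frac{\eta_t}{b}\,\one[i\in B_t]\,(e_{t-1,i}+\bar e_{t-1}),\qquad\kappa_t\equiv1+\eta_t\beta.\ }
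\end{equation}
If the losses are convex and $\eta_t\le2/\beta$, we may take $\kappa_t=1$ instead. Write $d_i=d_i(T)$ and
\[
D_1\equiv\frac1m\sum_id_i,\qquad D_2\equiv\Bigl(\frac1m\sum_id_i^2\Bigr)^{1/2}.
\]
For full batches, Minkowski's inequality gives
\begin{equation}\label{eq:D}
D_1\le D_2\le\frac2m\sum_{t=1}^TP_t\,\eta_t\,\bar g_{t-1}\sqrt{1-\alpha_{t-1}}.
\end{equation}
For independent uniform mini-batches, $D_1$ obeys the same bound in expectation. Thus $LD_1$ is the training-set counterpart of \eqref{eq:CZ}.

\head{Disagreement of the losses.}
Let $s$ be the standard deviation of the $m$ final training losses, and $\nu\le s$ their mean absolute deviation from $\hat R(w_T)$.

Finally, fix constants $M,M'>0$ such that, for every possible output $w_T$ and all $z,z'$,
\[
|\ell(w_T,z)-\ell(w_T,z')|\le M,\qquad\|g(w_T,z)-g(w_T,z')\|\le M'.
\]
Given the initial point and the batches, these exist because $Z$ is finite, and $M'=2L$ is always valid. They account for examples too rare to be seen, and enter our main bound only after division by $m$.

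\section{Bounding the Generalization Gap with Training Coherence}

Throughout, $C$ is an absolute constant that may change from line to line, and
\[
K\equiv\log\frac{12\log_2^2(4m)}{\delta},\qquad0<\delta<1 .
\]

\begin{theorem}[Single-Run Generalization Theorem]\label{thm:main}
With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
|\gap(S)|\le C\Bigl[K\min\{LD_1,\ \Lambda D_2\}+s\sqrt{\frac Km}+\frac{MK}{m}\Bigr],
\end{equation}
where
\[
\Lambda\equiv\bar g_T\sqrt{1-\alpha_T}+\sqrt{\beta\nu}+K\Bigl(\beta D_2+\frac{M'}{m}\Bigr).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Every random quantity on the right comes from the one run. The last two terms are the empirical Bernstein error that even a fixed model would incur. The branch $LD_1$ is the training-set, high-probability form of \eqref{eq:CZ}. The branch $\Lambda D_2$ improves the rate. For instance, if a nonnegative loss is driven to zero on the training set, then $\sigma_T=s=\nu=0$ and
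\[
R(w_T)\le C\Bigl[K^2\beta D_2^2+\frac{K^2M'D_2+KM}{m}\Bigr].
\]
By \eqref{eq:D}, for full batches the first term has the factor $(1-\alpha)/m^2$ where \eqref{eq:CZ} has $\sqrt{1-\alpha}/m$. The sum over time is squared as well, so the gain is a factor of order $K\beta D_2/L$ relative to the first branch.

\begin{example}[Example~\ref{ex:common}, continued]\label{ex:again}
Here $\kappa_t=1$ and $s=\nu=0$, while $D_2=2u_T\sqrt{1-1/m}$. Hence $\sigma_TD_2+\beta D_2^2$ equals the gap \eqref{eq:example} up to an absolute constant, for every $a$ and $T$. For large $T$ the theorem certifies a gap of $O(K^2(m\alpha)^{-2}+K/m)$.%
\footnote{To make $M$ and $M'$ absolute constants, evaluate the model with a bounded smooth loss that agrees with the square loss on residuals in $[-2,2]$. This is allowed. The training loss enters the proof only through Lemma~\ref{lem:runs}, and the remainder concerns only the evaluation loss.}

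Now give each input a twin with target $-1$ and negligible probability. Replacing a training example changes the loss on its twin by order $u_T$. Uniform stability is then at least of order $1/(m\alpha)$, even at the observed sample, whereas our bound keeps its order. \qed
\end{example}

In expectation no sampling terms are needed. The next statement also shows that little is lost by measuring coherence on the training set.

\begin{proposition}[Expected gap]\label{prop:mean}
We have
\begin{equation}\label{eq:mean}
|\gap(\cD,m)|\le\min\Bigl\{2L\,\E D_1,\ \ 4\sqrt{\E\sigma_T^2\ \E D_2^2}+4\beta\,\E D_2^2\Bigr\}.
\end{equation}
For independent uniform batches, as in \cite{CZ},
\begin{equation}\label{eq:dominate}
L\,\E D_1\le\frac{4L^2}{m}\sum_{t=1}^TP_t^{1+16/m}\,\eta_t\,\E\sqrt{1-\alpha(w_{t-1})}.
\end{equation}
\end{proposition}

The right side of \eqref{eq:dominate} is at most an absolute constant times \eqref{eq:CZ} whenever $P_1\le e^m$. The proof is in Appendix~\ref{app:more}.

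\head{How tight is the bound?}
The terms $\sigma_TD_2$ and $\beta D_2^2$ are attained for every training history. The term $D_2\sqrt{\beta\nu}$ has no counterpart in \eqref{eq:mean}, but it cannot be deleted from Theorem~\ref{thm:main}.

\begin{theorem}[Lower bounds]\label{thm:lower}
Consider full-batch descent and fix $\beta>0$.
\begin{enumerate}
\item[(a)] Fix any $m\ge2$, step sizes $\eta_t$, numbers $\sigma_0^*,\dots,\sigma_T^*\ge0$ and $\varepsilon\in(0,1/2]$. There is a Lipschitz, $\beta$-smooth problem for which, with probability at least $1-\varepsilon$, we have $\sigma_t=\sigma_t^*\sqrt{1-1/m}$ for all $t$, and
\[
\gap(S)\ge\tfrac19\bigl(\sigma_TD_2+\beta D_2^2\bigr).
\]
If $D_2>0$ on this event, the right side of \eqref{eq:main} is at most $CK^2\gap(S)$ there. Moreover, \eqref{eq:mean} is tight for this problem up to an absolute constant.
\item[(b)] Fix $\delta$. There are Lipschitz, $\beta$-smooth problems with $m\to\infty$ for which the following holds with probability tending to one. The right side of \eqref{eq:main} exceeds $\gap(S)$ by at most a polylogarithmic factor in $m$, and it becomes $o(\gap(S))$ if $\sqrt{\beta\nu}$ is removed from $\Lambda$.
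\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\head{Measuring the expansion.}
By part (a), gradient variances alone cannot remove the factors $P_t$. Information about the training loss near the trajectory can. Let $\Psi_t(u)\equiv u-\frac{\eta_t}{b}\sum_{i\in B_t}g(u,z_i)$ be the update map, and fix a radius $r_0>0$. Let $\tilde\kappa_t$ be the least number $\ge1$ such that
\[
\|\Psi_t(u)-\Psi_t(w_{t-1})\|\le\tilde\kappa_t\|u-w_{t-1}\|\qquad\text{whenever }\|u-w_{t-1}\|\le r_0 .
\]
Define $\tilde d_i$ and $\tilde D_1$ by \eqref{eq:accountant} with $\tilde\kappa_t$ in place of $\kappa_t$.

\begin{theorem}[Measured expansion]\label{thm:local}
With probability at least $1-\delta$,
\[
|\gap(S)|\le C\Bigl[K\Bigl(L+\frac M{r_0}\Bigr)\tilde D_1+s\sqrt{\frac Km}+\frac{MK}m\Bigl(1+\beta\sum_t\eta_t\Bigr)\Bigr].
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:more}.
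\end{proof}

The global constant $\beta$ now appears only linearly. If the updates do not expand distances within $r_0$ of the observed iterates, no exponential factor remains, however non-convex the loss is elsewhere or on other samples.

\section{Comparison with Other Bounds}

\head{Stability in expectation.}
The step-by-step comparison of two runs is due to Hardt, Recht and Singer \cite{HRS}. Data dependence was added in \cite{KL}, dependence on gradient variance in \cite{ZLZ}, and dependence on coherence in \cite{CZ}. Lei and Ying \cite{LY} and Nikolakakis et al.\ \cite{NHKK} used smoothness to replace the Lipschitz constant by $\sqrt{\beta\hat R}$ for nonnegative losses, at the cost of a term quadratic in the stability. Inequality \eqref{eq:mean} is their argument with centered gradients, and we claim little novelty for it. Quadratics with negative curvature were used for stability lower bounds in \cite{ZZ}.

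\emph{Theorem~\ref{thm:main} gives such a bound for the realized gap, from observed quantities. For nonnegative losses $\sigma_T^2\le2\beta\hat R$ and $\nu\le2\hat R$, so it includes the dependence on $\sqrt{\beta\hat R}$. It also applies when the training losses are large but similar.}

\head{Stability with high probability.}
Following \cite{FV,BKZ}, Nguyen-Cung and Nguyen \cite{NN1} proved that a $\gamma$-uniformly stable algorithm has gap $O(\gamma\log(1/\delta)+M\sqrt{\log(1/\delta)/m})$. This is optimal under uniform stability \cite{Dew,NN2}. In \cite{NN2} they allow the root mean square of unequal sensitivities and obtain a Bernstein sampling term. These sensitivities are still suprema over samples and test points.

Our proof borrows a central idea from \cite{NN1}, which is to read the expectation of a product as the expected number of fixed points of a random map. They work on the Boolean cube and bound a second factorial moment. We construct the map on an arbitrary domain and bound the count by an isolation argument. This is what admits sample-dependent charges and a second-order modulus of continuity.

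\emph{Our bound needs no stability estimate at unobserved samples, and it can be of the order of the square of the uniform stability (Example~\ref{ex:again}). Adapting to the observed values costs the additive $\log\log m$ in $K$.}

\head{Bounds from an observed run.}
Elmecker-Plakolm and Wicker \cite{EW} certify the \emph{expected} gap from one sample by verifying stability against all substitutions up to a given number. They also sketch a looser bound on the realized gap. Their method does not need smoothness. Chen et al.\ \cite{Chen} give a high-probability bound for gradient flow whose leading term is computed along the trajectory. Its remainder is at least of order $m^{-1/2}$.

\emph{The accountant \eqref{eq:accountant} uses only the training gradients at the iterates, and its sampling error falls to order $K/m$ when the training losses are equal.}

\section{Discussion and Directions for Future Work}

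Training coherence gives a valid certificate for a single run, and in the full-batch case its two leading terms cannot be reduced. We do not claim that the certificate is numerically non-vacuous for large networks. Three questions remain.
\begin{enumerate}
\item \textbf{Confidence factors.} Theorem~\ref{thm:lower}(a) leaves a factor $K^2$. Can cancellation among the gradient deviations reduce it?
\item \textbf{Other regimes.} Our general lower bounds use full batches and a large common gradient, so that $L$ is large and $\alpha_t$ is close to one. The exact worst case for a prescribed $L$, coherence and batch size is not determined here.
\item \textbf{Layers.} The accountant treats all parameters alike. Do charges kept layer by layer separate real from random data more sharply in practice?
\end{enumerate}

\appendix
\section{Proof of the Single-Run Generalization Theorem}\label{app:main}

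\head{Preliminaries.}
We condition on the initial point and the batches, so that the run is a function of $S$. We may assume that $\cD$ has full support. A prime marks a quantity computed from a second sample $S'$. For numbers $c_i$ and $A\subseteq[m]$ we write $c(A)=\sum_{i\in A}c_i$. The symbol $\E_y$ denotes expectation over a fresh $y\sim\cD$.

\head{Stability of (Stochastic) Gradient Descent.}
We first show that the charges bound the distance between two runs.

\begin{lemma}[Two runs]\label{lem:runs}
If $S$ and $S'$ agree outside $A$ and $|A|\le m/2$, then for every $t$,
\[
\|w_t-w_t'\|\le\sum_{i\in A}\bigl(d_i(t)+d_i'(t)\bigr).
\]
\end{lemma}
\begin{proof}
Let $g_*(u)$ be the average of $g(u,z_j)$ over $j\notin A$. Define a third run by $u_0=w_0$ and $u_t=\Phi_t(u_{t-1})$, where
\[
\Phi_t(u)\equiv u-\frac{\eta_t}{b}\Bigl[\sum_{i\in B_t\setminus A}g(u,z_i)+|B_t\cap A|\,g_*(u)\Bigr].
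\]
This run is the same for $S$ and $S'$. The map $\Phi_t$ is a gradient step on a convex combination of losses, so it is $\kappa_t$-Lipschitz. (In the convex case we use the fact that a gradient step of size at most $2/\beta$ on a convex $\beta$-smooth function is $1$-Lipschitz \cite{HRS}.)

The vectors $g(w_t,z_j)-\hat g_t$ sum to zero. Their sums over $A$ and over its complement therefore have the same norm, which is at most $m\bar e_t/2$. The complement has at least $m/2$ elements, so $\|g_*(w_t)-\hat g_t\|\le\bar e_t$ and
\begin{equation}\label{eq:dev}
\|g(w_t,z_i)-g_*(w_t)\|\le e_{t,i}+\bar e_t .
\end{equation}
Since
\[
w_t=\Phi_t(w_{t-1})-\frac{\eta_t}{b}\sum_{i\in B_t\cap A}\bigl(g(w_{t-1},z_i)-g_*(w_{t-1})\bigr),
\]
induction gives $\|w_t-u_t\|\le\sum_{i\in A}d_i(t)$. The same holds for $S'$, and the triangle inequality finishes the proof.
\end{proof}

\head{A Maximal Inequality.}
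The next lemma is a weighted form of Daniels' inequality for empirical distribution functions \cite{Dan}, with the standard martingale proof.

\begin{lemma}\label{lem:ballot}
Let $X_1,\dots,X_m\in[0,\infty]$ be independent, with $\Prob(X_i\le r)\le p_ir$ for all $r>0$. For any $a_i\ge0$,
\[
\Prob\Bigl(\sum_ia_i\one[X_i\le r]\ge r\ \text{ for some }r>0\Bigr)\le\sum_ia_ip_i .
\]
\end{lemma}
\begin{proof}
Let $F_i(r)=\Prob(X_i\le r)$, and let $\mathcal F_r$ be generated by the events $\{X_j\le r'\}$ with $r'\ge r$. Read $0/0$ as $0$. For $r'<r$ we have $\Prob(X_i\le r'\mid\mathcal F_r)=\one[X_i\le r]F_i(r')/F_i(r)$. Hence
\[
Y_r\equiv\sum_ia_ip_i\,\frac{\one[X_i\le r]}{F_i(r)}
\]
is a nonnegative supermartingale as $r$ decreases, with mean at most $\sum_ia_ip_i$. It dominates $r^{-1}\sum_ia_i\one[X_i\le r]$. The latter is right-continuous, so its supremum may be taken over rational $r$. The maximal inequality for nonnegative supermartingales gives the claim.
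\end{proof}

\head{From Charges to Generalization.}
Consider functions $f_S:Z\to\mathbb R$, one for each $S\in Z^m$. Write $f_S[y,y']\equiv f_S(y)-f_S(y')$ and suppose that $|f_S[y,y']|\le M$. We say that the family has \emph{charges} $c_i(S)\ge0$, a symmetric \emph{slope} $\gamma_S(y,y')\ge0$ and \emph{curvature} $\rho\ge0$ if the following holds. Whenever $S$ and $S'$ differ exactly on a set $A$ with $|A|\le m/2$,
\begin{equation}\label{eq:control}
\bigl|f_S[y,y']-f_{S'}[y,y']\bigr|\le\gamma_S(y,y')\,r+\rho r^2\quad\text{for all }y,y',\qquad r\equiv c(A)+c'(A).
\end{equation}
For such a family define
\[
a(S)\equiv\frac1m\sum_ic_i\,\E_y\gamma_S(z_i,y),\qquad
q(S)\equiv\Bigl(\frac1m\sum_ic_i^2\Bigr)^{1/2},\qquad
\mu(S)\equiv\frac1m\sum_i\E_y\bigl|f_S[z_i,y]\bigr|,
\]
and
\[
W_\lambda(S)\equiv\prod_{i=1}^m\Bigl(1+\lambda\bigl(\E_yf_S(y)-f_S(z_i)\bigr)\Bigr).
\]
If $f_S$ did not depend on $S$, this product would have mean one, as in confidence bounds by betting \cite{WR}. The key lemma says that dependence with small charges costs only a factor of two.

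\begin{lemma}[Self-selection]\label{lem:key}
Fix $0<\lambda\le1/(64M)$ and $0<\mu_0\le M$. Let $G$ be the set of samples with
\[
\mu(S)\le\mu_0\qquad\text{and}\qquad256\,\lambda m\bigl(a(S)+q(S)\sqrt{\rho\mu_0}\bigr)\le1 .
\]
Then $\E\bigl[W_\lambda(S)\,\one[S\in G]\bigr]\le2$.
\end{lemma}
\begin{proof}
\emph{The random map.}
For each $i$ draw $y_i,y_i'\sim\cD$ and $U_i$ uniform on $[0,1/\lambda]$, all independently. Say that a fixed $S\in Z^m$ \emph{swaps} at $i$ if $U_i<f_S[y_i,y_i']$. It \emph{selects} $y_i'$ if it swaps and $y_i$ otherwise. The probability that it selects $z$ at $i$ is
\[
\cD(z)\Bigl(1-\lambda\E_y(f_S[z,y])_++\lambda\E_y(f_S[y,z])_+\Bigr)
=\cD(z)\Bigl(1+\lambda\bigl(\E_yf_S(y)-f_S(z)\bigr)\Bigr)\ge\frac{\cD(z)}2 .
\]
Let $E_S$ be the event that $S$ selects its own entry $z_i$ at every $i$. Then
\begin{equation}\label{eq:ES}
\Prob(E_S)=\cD^m(S)\,W_\lambda(S).
\end{equation}

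Given $E_S$, the triples $(y_i,y_i',U_i)$ are still independent. Let $v_i\equiv|U_i-f_S[y_i,y_i']|$ be the margin of the decision at $i$. For any symmetric function $h\ge0$,
\begin{equation}\label{eq:margin}
\Prob\bigl(v_i\le h(y_i,y_i')\mid E_S\bigr)\le4\lambda\,\E_yh(z_i,y).
\end{equation}
Indeed, $z_i$ can be selected as $y_i$ or as $y_i'$. In each case the decision and the bound on the margin confine $U_i$ to an interval of length $h$. The joint probability is thus at most $2\cD(z_i)\lambda\E_yh(z_i,y)$, and we divide by at least $\cD(z_i)/2$. In the same way,
\begin{equation}\label{eq:swap}
\Prob(S\text{ swaps at }i\mid E_S)\le2\lambda\,\E_y\bigl|f_S[z_i,y]\bigr| .
\end{equation}

\emph{Isolation is likely.}
Put $n\equiv16\lambda m\mu_0\le m/4$ and $\gamma_i\equiv\gamma_S(y_i,y_i')$. Call $S$ \emph{isolated} if $E_S$ occurs and
\begin{enumerate}
\item[(i)] $S$ swaps at no more than $n$ positions;
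\item[(ii)] $\sum_ic_i\one[v_i\le2\gamma_ir]<r/4$ for all $r>0$;
\item[(iii)] $\sum_ic_i^2\one[v_i\le2\rho r^2]<r^2/(32n)$ for all $r>0$.
\end{enumerate}
Let $S\in G$ and condition on $E_S$. By \eqref{eq:swap} and Markov's inequality, (i) fails with probability at most $2\lambda m\mu_0/n=1/8$.

For (ii), apply Lemma~\ref{lem:ballot} with $X_i=v_i/(2\gamma_i)$ and $a_i=4c_i$. (Almost surely $v_i>0$, and a zero denominator gives $X_i=\infty$.) By \eqref{eq:margin} we may take $p_i=8\lambda\E_y\gamma_S(z_i,y)$. The failure probability is at most $32\lambda m\,a(S)\le1/8$.

For (iii), apply the same lemma in the variable $r^2$, with $X_i=v_i/(2\rho)$, $a_i=32nc_i^2$ and $p_i=8\lambda\rho$. The failure probability is at most $4096\lambda^2m^2\rho\mu_0\,q(S)^2\le1/16$. Altogether,
\begin{equation}\label{eq:isolated}
\Prob(S\text{ is isolated})\ge\tfrac12\Prob(E_S)\qquad\text{for }S\in G .
\end{equation}

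\emph{At most one sample is isolated.}
Suppose that $S\ne S'$ are both isolated, and let $A$ be the set on which they differ. At each $i\in A$ exactly one of them swaps. By (i), $|A|\le2n\le m/2$, so \eqref{eq:control} applies with $r=c(A)+c'(A)$. For $i\in A$, the number $U_i$ lies between the distinct values $f_S[y_i,y_i']$ and $f_{S'}[y_i,y_i']$. Hence $r>0$ and
\[
v_i\le\gamma_ir+\rho r^2\le\max\{2\gamma_ir,\ 2\rho r^2\}.
\]
By (ii), (iii) and the Cauchy--Schwarz inequality,
\[
c(A)\le\sum_ic_i\one[v_i\le2\gamma_ir]+\sqrt{|A|}\,\Bigl(\sum_ic_i^2\one[v_i\le2\rho r^2]\Bigr)^{1/2}
<\frac r4+\sqrt{2n}\,\frac{r}{\sqrt{32n}}=\frac r2 .
\]
Exchanging the two samples gives $c'(A)<r/2$. This contradicts the definition of $r$.

Consequently $\sum_{S\in G}\Prob(S\text{ is isolated})\le1$. Now use \eqref{eq:ES} and \eqref{eq:isolated}.
\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
Let $s_f$ be the standard deviation of $f_S(z_1),\dots,f_S(z_m)$. With probability at least $1-\delta/6$,
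\[
\E_yf_S(y)-\frac1m\sum_if_S(z_i)\le2048K\omega+6s_f\sqrt{\frac Km}+\frac{256MK}{m},
\qquad\omega\equiv a+q\sqrt{\rho\Bigl(\mu+\frac Mm\Bigr)} .
\]
\end{lemma}
\begin{proof}
Consider the grid $\lambda=2^{-j}/(64M)$, $\mu_0=2^{-k}M$ with $0\le j,k\le\lceil\log_2m\rceil$. It has at most $\log_2^2(4m)$ points. By Lemma~\ref{lem:key} and Markov's inequality, outside an event of probability $2\log_2^2(4m)e^{-K}=\delta/6$ we have $W_\lambda(S)\le e^K$ at every grid point for which $S\in G$. Fix such an $S$.

Let $x\le M$ be the left side of the claim. We may assume that $x>0$ and $\omega\le M/8$, since otherwise the claim is trivial. Then
\[
\lambda^*\equiv\min\Bigl\{\frac1{64M},\ \frac1{512m\omega},\ \frac{\sqrt{K/m}}{s_f}\Bigr\}\ge\frac1{64Mm},
\]
so the grid contains some $\lambda\in[\lambda^*/2,\lambda^*]$. Take the least $\mu_0\ge\mu$ in the grid. It satisfies $\mu_0\le2(\mu+M/m)$, so $S\in G$ for this pair. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
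\[
K\ge\log W_\lambda(S)\ge\lambda mx-\lambda^2m(s_f^2+x^2).
\]
As $\lambda x\le1/2$, we get $x\le2\lambda s_f^2+2K/(\lambda m)$. Substituting $\lambda^*/2\le\lambda\le\lambda^*$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $K\le m$, because $|\gap(S)|\le M$. Write $w=w_T$. We apply Lemma~\ref{lem:transfer} to six families and work on the event that all six conclusions hold.

\emph{The Lipschitz branch.}
By Lemma~\ref{lem:runs}, the two families $\pm\ell(w,\cdot)$ have charges $d_i$, slope $2L$ and curvature $0$. Then $\omega=2LD_1$, which gives \eqref{eq:main} with $LD_1$.

\emph{Coherence generalizes.}
Let $f_S(z)=\|g(w,z)-\hat g_T\|$, whose values differ by at most $M'$. If $S$ and $S'$ differ on $A$, then $\|\hat g_T-\hat g_T'\|\le\beta\|w-w'\|+M'|A|/m$. Therefore
\[
|f_S(z)-f_{S'}(z)|\le2\beta\|w-w'\|+M'|A|/m .
\]
This family has charges $2\beta d_i+M'/m$, slope $2$ and curvature $0$. Its training mean and standard deviation are at most $\sigma_T$. Lemma~\ref{lem:transfer}, with $M'$ in place of $M$, gives
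\begin{equation}\label{eq:p}
p\equiv\E_y\|g(w,y)-\hat g_T\|\le C\Lambda_0,\qquad\Lambda_0\equiv\sigma_T+K\Bigl(\beta D_2+\frac{M'}m\Bigr).
\end{equation}

\emph{The centered loss.}
Consider the three families $\pm(\ell(w,\cdot)-R(w))$ and $|\ell(w,\cdot)-R(w)|$. Put $\xi(z)=\|g(w,z)-\nabla R(w)\|$. The function $\ell(\cdot,z)-R$ is $2\beta$-smooth, so between $w$ and $w'$ it changes by at most $\xi(z)\|w-w'\|+\beta\|w-w'\|^2$. All three families thus have charges $d_i$, slope $\xi(y)+\xi(y')$ and curvature $2\beta$.

Since $\|\nabla R(w)-\hat g_T\|\le p$, we have $\xi(z_i)\le e_{T,i}+p$ and $\E_y\xi(y)\le2p$. By Cauchy--Schwarz and \eqref{eq:p},
\[
a\le D_2(\sigma_T+3p)\le CD_2\Lambda_0 .
\]
Each family satisfies $|f_S[y,y']|\le|\ell(w,y)-\ell(w,y')|$. So $s_f\le s$, and its value of $\mu$ is at most that of the loss itself, which we call $\mu_\ell$. Put
\[
\Theta\equiv KD_2\Lambda_0+s\sqrt{K/m}+MK/m .
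\]
Then $K^2\beta D_2^2\le\Theta$ and $KD_2\sqrt{\beta M/m}\le\Theta$. For each of the three families, Lemma~\ref{lem:transfer} gives
\begin{equation}\label{eq:three}
\E_yf_S(y)-\frac1m\sum_if_S(z_i)\le C\bigl(\Theta+KD_2\sqrt{\beta\mu_\ell}\bigr).
\end{equation}
In particular, the right side of \eqref{eq:three} bounds $|\gap(S)|$.

\emph{Removing $\mu_\ell$.}
By the triangle inequality, $\mu_\ell$ is at most the sum of the training and population means of $|\ell(w,\cdot)-R(w)|$. The training mean is at most $\nu+|\gap(S)|$, and \eqref{eq:three} controls the population mean. Using $KD_2\sqrt\beta\le\sqrt\Theta$, we obtain
\[
\mu_\ell\le2\nu+C\bigl(\Theta+\sqrt{\Theta\mu_\ell}\bigr),\qquad\text{and hence}\qquad\mu_\ell\le C(\nu+\Theta).
\]
Substituting in \eqref{eq:three} gives $|\gap(S)|\le C(\Theta+KD_2\sqrt{\beta\nu})$. This is \eqref{eq:main} with $\Lambda D_2$.
\end{proof}

\section{The Expected Gap and the Measured Expansion}\label{app:more}

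\begin{proof}[Proof of Proposition~\ref{prop:mean}]
Let $S'$ be $S$ with $z_i$ replaced by an independent copy $z_i'$, and let $w,w'$ be the two outputs. By exchangeability, $\gap(\cD,m)$ is the average over $i$ of
\[
\tfrac12\,\E\bigl[\ell(w',z_i)-\ell(w,z_i)+\ell(w,z_i')-\ell(w',z_i')\bigr].
\]
By Lemma~\ref{lem:runs}, $\|w-w'\|\le d_i+d_i'$. The Lipschitz condition now gives the first bound in \eqref{eq:mean}.

By smoothness, the bracket is within $\beta\|w-w'\|^2$ of $\langle g(w,z_i)-g(w',z_i'),\,w'-w\rangle$. Put $x_i=e_{T,i}+\bar e_T$. Using \eqref{eq:dev} for both runs,
\[
\|g(w,z_i)-g(w',z_i')\|\le x_i+x_i'+\beta\|w-w'\| .
\]
Half the bracket is therefore at most $\frac12(x_i+x_i')(d_i+d_i')+\beta(d_i+d_i')^2$ in absolute value. The root mean square of the $x_i$ is at most $2\sigma_T$, and $(x_i',d_i')$ has the law of $(x_i,d_i)$. Cauchy--Schwarz gives the second bound.

For \eqref{eq:dominate}, let $A_t=\E\frac1m\sum_id_i(t)$. The batch $B_t$ is uniform and independent of the past, so
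\[
A_t\le(1+\eta_t\beta)A_{t-1}+\frac{2\eta_t}{m}\,\E\bar e_{t-1}.
\]
Next, $\bar e_t\le\frac2m\sum_i\|g(w_t,z_i)-\nabla R(w_t)\|$. Replacing $w_t$ by $w_t'$ changes the $i$th term by at most $2\beta(d_i(t)+d_i'(t))$. The point $w_t'$ is independent of $z_i$ and has the law of $w_t$. Also $\E_y\|g(w,y)-\nabla R(w)\|\le L\sqrt{1-\alpha(w)}$ for every fixed $w$. Thus $\E\bar e_t\le2L\,\E\sqrt{1-\alpha(w_t)}+8\beta A_t$, and
\[
A_t\le\Bigl(1+\Bigl(1+\frac{16}m\Bigr)\eta_t\beta\Bigr)A_{t-1}+\frac{4L\eta_t}{m}\,\E\sqrt{1-\alpha(w_{t-1})}.
\]
Unroll this, using $1+cx\le(1+x)^c$ for $c\ge1$ and $x\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\tau_i=\sum_t\frac{\eta_t}b\one[i\in B_t]$ and
\[
c_i\equiv2\Bigl(L+\frac M{r_0}\Bigr)\tilde d_i+2M\beta\tau_i .
\]
We show that $\pm\ell(w_T,\cdot)$ have charges $c_i$, slope $2$ and curvature $0$. Since $\sum_i\tau_i=\sum_t\eta_t$, Lemma~\ref{lem:transfer} then proves the theorem.

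If $r=c(A)+c'(A)\ge M$, then \eqref{eq:control} is trivial. Otherwise $2\tilde d(A)<r_0$ and $2\beta\tau(A)<1/2$. The third run in Lemma~\ref{lem:runs} satisfies
\[
u_t=\Psi_t(u_{t-1})+\frac{\eta_t}b\sum_{i\in B_t\cap A}\bigl(g(u_{t-1},z_i)-g_*(u_{t-1})\bigr).
\]
Put $x_t=\|u_t-w_t\|$. If $x_{t-1}\le r_0$, then \eqref{eq:dev}, smoothness and $\tilde\kappa_t\ge1$ give
\[
x_t\le\tilde\kappa_t\Bigl(1+\frac{2\beta\eta_t|B_t\cap A|}{b}\Bigr)x_{t-1}+\frac{\eta_t}b\sum_{i\in B_t\cap A}(e_{t-1,i}+\bar e_{t-1}).
\]
The product over time of the factors in parentheses is at most $e^{2\beta\tau(A)}<2$, and $\tilde d_i(t)$ is nondecreasing in $t$. By induction, $x_t\le2\sum_{i\in A}\tilde d_i(t)<r_0$ for all $t$. The same holds for $S'$. Hence the left side of \eqref{eq:control} is at most $2L\|w_T-w_T'\|\le4L(\tilde d(A)+\tilde d'(A))\le2r$.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

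We use the familiar device of a coordinate that acts as a clock.

\begin{lemma}[Clock]\label{lem:clock}
Let $h_1,\dots,h_{T+1}$ be losses on $\mathbb R^N$ that are bounded, Lipschitz, and smooth with a constant less than $\beta$. There is a Lipschitz, $\beta$-smooth loss on $\mathbb R^{N+1}$ with the following property. Under full-batch descent from $0$, the first $N$ coordinates take step $t$ on $h_t$. At $w_{t-1}$, for $t\le T+1$, the differences between examples in loss and in gradient are those of $h_t$.
\end{lemma}
\begin{proof}
Choose smooth bump functions $\chi_t:\mathbb R\to[0,1]$ with disjoint supports, where $\chi_t=1$ near $\eta_1+\dots+\eta_{t-1}$. For $v>0$ set
\[
\ell((x,k),z)\equiv-vk+\sum_{t=1}^{T+1}\chi_t(k/v)\,h_t(x,z).
\]
By induction the last coordinate after $t$ steps is $v(\eta_1+\dots+\eta_t)$, and near that value $\ell=-vk+h_{t+1}$. The gradient in $x$ is Lipschitz in $x$ with a constant less than $\beta$ that does not depend on $v$. It is $O(1/v)$-Lipschitz in $k$, and the derivative in $k$ is $O(1/v)$-Lipschitz in $(x,k)$. So $\ell$ is $\beta$-smooth for large $v$. Its gradient is bounded.
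\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\Delta=\frac1m\sum_tP_t\eta_t\sigma_{t-1}^*$. Take $\beta'<\beta$, and let $\Delta'$ be the same sum with $\beta'$ in place of $\beta$. Let $z$ be uniform on $[N]$, with $N\ge m$. Define three bounded functions that vanish at $0$:
\begin{itemize}
\item $H$ on $[0,\infty)$, with $H'(u)=\beta'\,(\min\{u,\,2m\Delta'-u\})_+$;
\item $\phi$ on $\mathbb R$, with $\phi'(u)=(\sigma_T^*+\beta'(\Delta'-|u|))_+$;
\item $\psi$ on $\mathbb R$, with $\psi'=1$ on $[0,m\Delta']$, and with $\psi'$ falling linearly to $0$ on both sides so slowly that $\max_t\sigma_t^*\operatorname{Lip}(\psi')<\beta-\beta'$.
\end{itemize}
The function $H(\|x\|)$ is $\beta'$-smooth, because $|H''|\le\beta'$ and $0\le H'(u)/u\le\beta'$. Apply Lemma~\ref{lem:clock} to
\[
h_t(x,z)=-H(\|x\|)-\sigma_{t-1}^*\,\psi(x^{(z)})\quad(t\le T),\qquad h_{T+1}(x,z)=-\phi(x^{(z)}).
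\]

Let $\pi\in\mathbb R^N$ be the empirical distribution of $S$. By induction, $x_t$ is a multiple of $\pi$ with coefficient in $[0,m\Delta']$, and
\[
x_t=(1+\eta_t\beta')x_{t-1}+\eta_t\sigma_{t-1}^*\pi .
\]
So $x_T=m\Delta'\pi$. For every sample, $\gap(S)=\sum_z(\pi_z-1/N)\phi(m\Delta'\pi_z)\ge0$. Also $\sigma_t\le\sigma_t^*$ for all $t\le T$, and so $D_2\le2\Delta$ by \eqref{eq:D}.

Choose $N$ so large that the examples are distinct with probability at least $1-\varepsilon$. On that event $\sigma_t=\sigma_t^*\sqrt{1-1/m}$ for all $t\le T$, and $s=\nu=0$. For $N$ large and $\beta'$ close to $\beta$,
\[
\gap(S)=\Bigl(1-\frac mN\Bigr)\Bigl(\sigma_T^*\Delta'+\frac{\beta'\Delta'^2}2\Bigr)
\ge\frac89\Bigl(\sigma_T^*\Delta+\frac{\beta\Delta^2}2\Bigr)
\ge\frac19\bigl(\sigma_TD_2+\beta D_2^2\bigr).
\]
If $\Delta>0$, concavity of $\phi$ on $[0,\infty)$ lets us take $M=m\phi(\Delta')$, and we may take $M'=2(\sigma_T^*+\beta\Delta)$. The right side of \eqref{eq:main} is then at most $CK^2\gap(S)$. Finally, the right side of \eqref{eq:mean} is at most $8\sigma_T^*\Delta+16\beta\Delta^2\le C\gap(\cD,m)$.
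\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $N=\lceil\log m\rceil$, let $z$ be uniform on $\{-1,1\}^N$, and take $T=1$ and $\eta_1=1$. Put $\theta=1/(N^2\sqrt m)$. Define $\zeta$ by $\zeta(0)=0$ and $\zeta'(u)=(1-|u|)_+$. Apply Lemma~\ref{lem:clock} to the $\beta/2$-smooth losses
\[
h_1(x,z)=-\frac2\beta\sum_jz^{(j)}\zeta\Bigl(\frac{\beta x^{(j)}}2\Bigr),\qquad
h_2(x,z)=-\frac{\beta\theta^2}2\sum_jz^{(j)}\zeta\Bigl(\frac{x^{(j)}}\theta\Bigr).
\]
Then $x_1=\bar z$, the sample mean, and $D_2\le2\sqrt N/m$. Put $c=\beta\theta^2/4$. We may take $M=2cN$ and $M'=\beta\theta\sqrt N$.

Each atom of a sum of $m$ random signs has mass $O(m^{-1/2})$, so $\Prob(|\bar z^{(j)}|<\theta)=O(N^{-2}+m^{-1/2})$. With probability tending to one, therefore, $|\bar z^{(j)}|\ge\theta$ for all $j$. In that case $\sigma_T=0$, and up to a common constant the final loss is $-c\sum_jz^{(j)}\operatorname{sign}\bar z^{(j)}$. The $|\bar z^{(j)}|$ are independent, with mean of order $m^{-1/2}$ and variance at most $1/m$. By Chebyshev's and Markov's inequalities, with probability tending to one,
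\[
\gap(S)=c\sum_j|\bar z^{(j)}|\asymp\frac{cN}{\sqrt m}\asymp\frac{\beta}{N^3m^{3/2}},
\qquad
s^2\le c^2\sum_{j,k}\Bigl|\frac1m\sum_iz_i^{(j)}z_i^{(k)}\Bigr|\le2c^2N .
\]
Since $K=O(\log\log m)=o(N)$, we have $s\sqrt{K/m}=o(\gap(S))$. The terms $K^2\beta D_2^2$, $K^2D_2M'/m$ and $MK/m$ are all $O(\beta K^2N/m^2)$, which is also $o(\gap(S))$. The only remaining term satisfies $KD_2\sqrt{\beta\nu}\le KD_2\sqrt{\beta s}\le CKN^{7/4}\gap(S)$.
\end{proof}

\end{document}
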